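# Short Proofs for the Complete Set of ReLU Quadratic Constraints via the Absolute Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper simplifies the proof that a family of $2^n$ copositivity conditions, due to Vahedi Noori, Hu, Dullerud, and Seiler, describes all quadratic constraints (QCs) for the repeated ReLU on $\mathbb{R}^n$. A linear change of variables turns the ReLU into the absolute value. Completeness then amounts to writing one set in two ways, and tightness follows from the forms $u_i^2-v_i^2$ and $u_iu_j$. No auxiliary lemmas are needed. The argument also corrects the tightness statement: the QCs force agreement with the ReLU or the flipped ReLU at each input, but the choice can vary between inputs. Finally, the same variables reduce the $2^n$ conditions to one copositivity condition of size $2n$. An example shows that the two descriptions can differ after semidefinite relaxation.

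## I. Introduction

This paper concerns quadratic constraints (QCs), which are quadratic inequalities that hold at every input/output pair of a nonlinearity. A stability or performance test can use them in place of the nonlinearity itself [2]. More valid QCs give a sharper test, so it is useful to know all of them.

The nonlinearity studied here is the repeated Rectified Linear Unit (ReLU). QCs based on its sign and complementarity properties appear in [3]. Copositive multipliers were introduced in [4] and combined with complementarity in [5]. On the dual side, [6] formulates the verification of ReLU networks exactly as a completely positive program.

The complete set $\mathcal{M}_c$ of QCs for ReLU was identified by Vahedi Noori, Hu, Dullerud, and Seiler [1]. Their main result has two parts. *Completeness* [1, Theorem 1] says that $\mathcal{M}_c$ consists of exactly the valid QCs. *Tightness* [1, Theorem 2] says that these QCs admit only the ReLU and its flipped version. The characterization is quoted in later work [7], [8], and we know of no proof other than the original. All references to [1] are to its arXiv version.

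The contributions are as follows:

1. We prove completeness at full strength with a single set identity (Theorem 1). The proof in [1] is already elementary, and its decomposition into orthants also underlies ours. The saving in this part is therefore modest: the sign cases and the separate converse disappear.
2. We give a short proof of tightness (Theorem 2). The proof in [1] uses a containment lemma from its appendix, three families of block test matrices, and a global case split. Ours uses two families of scalar inequalities. The statement in [1] is false for arbitrary functions, so we determine the exact class of admissible functions instead. The original conclusion follows under the hypotheses implicit in its proof (Corollary 1).
3. We show that one copositivity condition suffices (Theorem 3). In particular, the previously known copositive and complementarity multipliers already generate $\mathcal{M}_c$.

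The proof of the main result is contained in Section III. Section IV gives the extension in item 3, and Section V gives an example that reconciles it with the numerical comparison in [1].

## II. Background

### A. Notation

Absolute values and inequalities of vectors are taken entrywise, and $e_i$ is the $i$th standard basis vector. We use three sets of $n\times n$ matrices:

- $\mathbb{S}^n$, the real symmetric matrices.
- $D^n_{\pm1}$, the diagonal matrices with diagonal entries in $\{-1,1\}$.
- $COP^n$, the copositive matrices, i.e., those $Q\in\mathbb{S}^n$ with $u^\top Qu\ge0$ whenever $u\ge0$.

### B. QCs for ReLU

The repeated ReLU $\Phi:\mathbb{R}^n\to\mathbb{R}^n$ has entries $\Phi_i(v)=\max(v_i,0)$. The flipped ReLU is $\Phi^{\rm flip}(v):=-\Phi(-v)$. Equivalently,

$$
\Phi(v)=\tfrac12(v+|v|),\qquad \Phi^{\rm flip}(v)=\tfrac12(v-|v|). \tag{1}
$$

**Definition 1.** For $F:\mathbb{R}^n\to\mathbb{R}^n$ and $M\in\mathbb{S}^{2n}$, write $F\in QC(M)$ if

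$$
\begin{bmatrix}v\\F(v)\end{bmatrix}^\top M\begin{bmatrix}v\\F(v)\end{bmatrix}\ge0\qquad\forall v\in\mathbb{R}^n .
$$

For $\mathcal{M}\subset\mathbb{S}^{2n}$, write $F\in QC(\mathcal{M})$ if this holds for every $M\in\mathcal{M}$.

The set introduced in [1] is

$$
\mathcal{M}_c:=\{M\in\mathbb{S}^{2n}: M_D\in COP^n\ \ \forall D\in D^n_{\pm1}\},
$$

where

$$
M_D:=\begin{bmatrix}D\\ \frac12(I+D)\end{bmatrix}^\top M\begin{bmatrix}D\\ \frac12(I+D)\end{bmatrix}.
$$

## III. Completeness and Tightness

### A. Complete Set of QCs

We replace the output $w$ by $u=2w-v$. This substitution is standard; for example, it relates complementarity problems to absolute value equations [9]. In the new variables, the quadratic form of $M$ is

$$
p_M(v,u):=\begin{bmatrix}v\\ \frac12(v+u)\end{bmatrix}^\top M\begin{bmatrix}v\\ \frac12(v+u)\end{bmatrix}.
$$

**Theorem 1** ([1, Theorem 1])**.** *Let $n\ge1$ and $M\in\mathbb{S}^{2n}$. Then $\Phi\in QC(M)$ if and only if $M\in\mathcal{M}_c$.*

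*Proof.* The equation $u=|v|$ means that $u\ge0$ and $v_i=\pm u_i$ for each $i$. Hence

$$
\Gamma:=\{(v,|v|):v\in\mathbb{R}^n\}=\{(Du,u):u\ge0,\ D\in D^n_{\pm1}\}.
$$

By (1), $\Phi\in QC(M)$ says that $p_M\ge0$ on the first set. Since $u^\top M_Du=p_M(Du,u)$, the condition $M\in\mathcal{M}_c$ says that $p_M\ge0$ on the second. ∎

### B. Functions That Satisfy All the QCs

The substitution is invertible, so every quadratic form in $(v,u)$ equals $p_M$ for exactly one $M\in\mathbb{S}^{2n}$. Thus the forms $p_M$ with $M\in\mathcal{M}_c$ are precisely the quadratic forms that are nonnegative on $\Gamma$. Call these forms *valid*.

**Theorem 2.** *Let $n\ge1$ and $F:\mathbb{R}^n\to\mathbb{R}^n$. Then $F\in QC(\mathcal{M}_c)$ if and only if*

$$
F(v)\in\{\Phi(v),\,\Phi^{\rm flip}(v)\}\qquad\forall v\in\mathbb{R}^n.
$$

*Proof.* Put $u=2F(v)-v$. By (1), it suffices to show that all valid forms are nonnegative at $(v,u)$ exactly when $u=|v|$ or $u=-|v|$.

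($\Leftarrow$) Either $(v,u)$ or $(-v,-u)$ lies in $\Gamma$, and a quadratic form takes the same value at both points.

($\Rightarrow$) The forms $\pm(u_i^2-v_i^2)$ and $u_iu_j$ are valid. The former give $|u|=|v|$, and the latter give $u\ge0$ or $u\le0$. ∎

The use of pairwise products to force a common sign is taken from [1]. It also appears, with a constant coordinate that fixes the sign, in the proof of [5, Theorem 4].

Theorem 2 of [1] asserts more, namely that $QC(\mathcal{M}_c)=\{\Phi,\Phi^{\rm flip}\}$. This fails for every $n$. Indeed, consider

$$
F(v)=\begin{cases}\Phi(v)&\text{if }\|v\|_2\le1,\\ \Phi^{\rm flip}(v)&\text{if }\|v\|_2>1.\end{cases} \tag{2}
$$

This function satisfies all the QCs, yet $F(e_1)\ne\Phi^{\rm flip}(e_1)$ and $F(2e_1)\ne\Phi(2e_1)$. For $n=1$, the zero function and the identity are also counterexamples, because $\{\Phi(v),\Phi^{\rm flip}(v)\}=\{0,v\}$.

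The proof in [1] shows that $F_i(v)\in\{0,v_i\}$ and then treats $F_i$ as a function of $v_i$ alone. It also uses two distinct indices. With these assumptions made explicit, its conclusion is correct and is case (a) below.

**Corollary 1.** *Let $n\ge2$. Assume that (a) each $F_i(v)$ depends only on $v_i$, or (b) $F$ is continuous. Then $F\in QC(\mathcal{M}_c)$ if and only if $F=\Phi$ or $F=\Phi^{\rm flip}$.*

*Proof.* By Theorem 2, $F\in QC(\mathcal{M}_c)$ exactly when $F(0)=0$ and $F(v)=\frac12(v+\sigma(v)|v|)$ for some $\sigma:\mathbb{R}^n\setminus\{0\}\to\{-1,1\}$. We must show that $\sigma$ is constant. Note that

$$
\sigma(v)=\frac{2F_i(v)-v_i}{|v_i|}\qquad\text{whenever }v_i\ne0.
$$

In case (a), $\sigma$ is therefore unchanged as long as one nonzero entry is held fixed. Hold such an entry $v_i$ fixed and change all the others to $1$. Then hold one of those fixed and change $v_i$ to $1$. This gives $\sigma(v)=\sigma(1,\dots,1)$.

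In case (b), $\sigma$ is continuous on the connected set $\mathbb{R}^n\setminus\{0\}$, so it is constant. ∎

## IV. Extension: A Single Copositivity Condition

The same variables also simplify the description of $\mathcal{M}_c$. Define the invertible matrix $T:=\begin{bmatrix}-I&I\\0&I\end{bmatrix}$. In the notation of [1], the complementarity and copositive multipliers of [3]–[5] are

$$
\mathcal{M}_1:=\left\{\begin{bmatrix}0&Q_1\\Q_1&-2Q_1\end{bmatrix}:Q_1\text{ diagonal}\right\},\qquad
\mathcal{M}_2:=\{T^\top Q_2T:Q_2\in COP^{2n}\}.
$$

For $M_1\in\mathcal{M}_1$, substitution gives

$$
p_{M_1}(v,u)=\tfrac12\sum_{i=1}^n(Q_1)_{ii}(v_i^2-u_i^2). \tag{3}
$$

Moreover, $T$ maps $(v,\frac12(v+u))$ to $\frac12(u-v,\,u+v)$. Hence

$$
M\in\mathcal{M}_2\iff p_M(v,u)\ge0\text{ whenever }|v|\le u. \tag{4}
$$

**Theorem 3.** *Given $M\in\mathbb{S}^{2n}$, define $M_1\in\mathcal{M}_1$ by $(Q_1)_{ii}=2p_M(e_i,0)$. Then*

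$$
M\in\mathcal{M}_c\iff T^{-\top}(M-M_1)T^{-1}\in COP^{2n}.
$$

*Moreover, $\mathcal{M}_c=\mathcal{M}_1+\mathcal{M}_2$.*

*Proof.* The coefficient of $v_i^2$ in $p_M$ is $p_M(e_i,0)$. By (3), the form $r:=p_{M-M_1}$ has no $v_i^2$ terms, so it is affine in each $v_i$ separately. It also agrees with $p_M$ on $\Gamma$.

Fix $u\ge0$. Starting from any $v$ with $|v|\le u$, we can move each $v_i$ in turn to an endpoint of $[-u_i,u_i]$ without increasing $r$. Therefore

$$
\min_{|v|\le u}r(v,u)=\min_{D\in D^n_{\pm1}}r(Du,u)=\min_{D\in D^n_{\pm1}}u^\top M_Du .
$$

By (4), the left side is nonnegative for all $u\ge0$ exactly when $M-M_1\in\mathcal{M}_2$. The right side is nonnegative for all $u\ge0$ exactly when $M\in\mathcal{M}_c$. This proves the equivalence and the inclusion $\mathcal{M}_c\subseteq\mathcal{M}_1+\mathcal{M}_2$. The reverse inclusion holds because the forms in (3) and (4) are nonnegative on $\Gamma$. ∎

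The equality $\mathcal{M}_c=\mathcal{M}_1+\mathcal{M}_2$ is also an instance of a theorem of Hogben, Johnson, and Reams [10]. They show that a partial symmetric matrix with specified diagonal has a copositive completion whenever its fully specified principal submatrices are copositive. Here the partial matrix is $T^{-\top}MT^{-1}$ with the entries $(i,i+n)$ and $(i+n,i)$ left unspecified. The proof above does not rely on [10]. We have not seen this consequence for ReLU recorded elsewhere.

## V. Example

A numerical comparison in [1] is presented there as evidence that $\mathcal{M}_1+\mathcal{M}_2$ is strictly smaller than $\mathcal{M}_c$. Theorem 3 rules this out. However, that computation replaces each copositive matrix by a sum $S+N$, where $S$ is positive semidefinite and $N$ is symmetric and entrywise nonnegative. Let $\hat{\mathcal{M}}_c$ and $\hat{\mathcal{M}}_2$ denote the sets obtained in this way. We show that $\hat{\mathcal{M}}_c\ne\mathcal{M}_1+\hat{\mathcal{M}}_2$ already for $n=3$, by adapting the classical argument for the Horn form [11].

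Let $H\in\mathbb{S}^6$ be the matrix of

$$
h(z)=(z_1+\dots+z_5)^2-4(z_1z_2+z_2z_3+z_3z_4+z_4z_5+z_5z_1),
$$

which does not involve $z_6$. Set $M=T^\top HT$.

The $i$th column of $T\begin{bmatrix}D\\ \frac12(I+D)\end{bmatrix}$ is $e_i$ or $e_{i+3}$. Thus each $M_D$ is, up to ordering, a $3\times3$ principal submatrix of $H$. Up to a cyclic shift, the restriction of $h$ to three of $z_1,\dots,z_5$ is

$$
(z_1-z_2+z_3)^2\qquad\text{or}\qquad(z_1-z_2)^2+z_4^2+2z_4(z_1+z_2).
$$

Both forms are of type $S+N$, as are their restrictions to fewer variables. Hence $M\in\hat{\mathcal{M}}_c$.

Now suppose that $M=M_1+T^\top(S+N)T$ with $M_1\in\mathcal{M}_1$. In the coordinates $z=(w-v,w)$, this reads

$$
z^\top Sz+z^\top Nz=h(z)+2\sum_{i=1}^3(Q_1)_{ii}z_iz_{i+3}.
$$

The right side vanishes at the five vectors $e_1+e_2,\dots,e_4+e_5,\ e_5+e_1$. Both terms on the left are nonnegative there, so these vectors lie in the kernel of $S$. Their alternating sum is $2e_1$, which gives $Se_1=0$. Comparing coefficients of $z_1z_2$ now yields $N_{12}=-1$, a contradiction. Hence $M\notin\mathcal{M}_1+\hat{\mathcal{M}}_2$.

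## VI. Conclusions

This paper obtained the complete set of QCs for repeated ReLU from two descriptions of the graph of the absolute value. The same viewpoint gave a short proof of tightness, in its correct pointwise form, and reduced the complete set to one copositivity condition. The description with $2^n$ conditions remains useful for computation, since its standard semidefinite relaxation can contain strictly more QCs.
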